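# Optimal Trade-offs for Asymptotically Fair and Truthful Allocation of Public Goods

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of dividing a budget among $m$ divisible public items on behalf of $n$ strategic agents. The best known mechanism, due to Kananian, Sujanani, and Zahedi, is asymptotically truthful and returns an asymptotic core outcome with high probability when $m=o(\sqrt n)$. When its truthfulness and fairness errors are balanced, both are $\tilde O((m/n)^{1/6})$. We determine how far this guarantee can be improved. We give a deterministic polynomial-time mechanism whose errors are $O(\sqrt{m/n})$ and purely multiplicative. We also prove that no randomized mechanism does better for bounded concave utilities, even with additive errors. When marginal utilities are bounded, as with approval ballots, the errors of our mechanism vanish whenever $\log m=o(n)$, and this condition is necessary for that class. The optimal error for that class is $\min\{m^{1/4}n^{-1/2},n^{-2/5}\}$, up to logarithmic factors.

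## 1 Introduction

When a city funds a park or a library, residents benefit whether or not they voted for it. A resident may therefore hide her interest in popular projects in order to steer money toward projects that few others support. Fair rules are especially exposed to this free riding, because they must respond to minorities.

The standard notion of fairness in this setting is the *core*, which protects each group of agents in proportion to its size. Maximizing Nash welfare (NW) yields a core outcome [12, 13], but the incentive to manipulate this rule persists in large populations. Fain, Goel, and Munagala [12] used differential privacy (DP) to obtain approximate truthfulness together with an approximate core outcome.

Kananian, Sujanani, and Zahedi [14] showed that both errors can vanish as $n$ grows. Their mechanism, PPGA, adds Gaussian noise to a distributed algorithm for maximizing NW. For $m=o(\sqrt n)$, it is $(\epsilon,\delta)$-truthful and, with probability at least $1-1/n-1/n^m$, returns an $(\alpha,\beta)$-core outcome with

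$$
\alpha=O\left(\sqrt{\frac{m\log(1/\delta)}{n\epsilon^2}}\right),\qquad \beta=O\left(\sqrt[4]{\frac{m\log(1/\delta)}{n\epsilon^2}}\right).
$$

Here $\epsilon$ and $\alpha$ are multiplicative errors, and $\delta$ and $\beta$ are additive errors. To our knowledge, this is the best guarantee available. It leaves open how many items can be accommodated and how quickly the errors can vanish.

### 1.1 Our Contributions

In Section 3, we present RNW, a deterministic mechanism that maximizes a regularized NW objective.

In Section 4, we show that for every $\alpha\in(0,1]$, RNW always returns an $(\alpha,0)$-core outcome and is $(9m/(\alpha n),0)$-truthful. At truthfulness level $\epsilon$, the core error is thus $O(m/(n\epsilon))$. There is no additive error, failure probability, or smoothness assumption. For bounded marginal utilities, we prove a second guarantee that depends only logarithmically on $m$. We also give a differentially private variant with no additive core error.

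In Section 5, we prove lower bounds for all randomized mechanisms. For bounded concave utilities, they match the trade-off of RNW up to a constant factor. For bounded marginal utilities, they match it up to logarithmic factors. The table summarizes the consequences (Corollary 16).

| Result | All four errors can vanish | Common bound on $\epsilon,\delta,\alpha,\beta$ |
|---|---|---|
| PPGA [14] | if $m=o(\sqrt n)$ | $\tilde O((m/n)^{1/6})$ |
| This paper, bounded concave utilities | if and only if $m=o(n)$ | $\Theta(\min\{1,\sqrt{m/n}\})$ |
| This paper, bounded marginal utilities | if and only if $\log m=o(n)$ | $\tilde\Theta(\min\{m^{1/4}n^{-1/2},n^{-2/5}\})$ |

Tildes hide factors polylogarithmic in $mn$. The lower bounds assume that $m$ and $n$ exceed an absolute constant.

## 2 Preliminaries

This section recalls the model of [14] and two elementary facts. Logarithms are natural, and logarithms and inequalities of vectors are taken coordinatewise.

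### 2.1 Problem Formulation

Item $j$ has size $s_j>0$, and the capacity is $c>0$. Let $b_j=\min\{1,s_j/c\}$ be the *cap* of item $j$. The feasible allocations are

$$
\mathcal Z=\{z\in\mathbb R^m: 0\le z\le b,\ \|z\|_1\le1\}.
$$

An instance is *uncapped* if every $b_j$ equals 1. We consider two classes of utilities.

- The class $\mathcal U$ of *bounded concave utilities* consists of the differentiable, concave, nondecreasing functions $U:\mathcal Z\to[0,1]$ that satisfy $U(0)=0$ and are not identically zero.
- For $L\ge1$, the class $\mathcal U_L$ of *bounded marginal utilities* consists of those $U\in\mathcal U$ with $\|\nabla U\|_\infty\le L$.

The class $\mathcal U$ contains the utilities of [14]. The class $\mathcal U_1$ contains all nonzero linear utilities with coefficients in $[0,1]$. The analysis of PPGA uses a constant Euclidean Lipschitz bound, which implies membership in $\mathcal U_L$ for a constant $L$. We keep the classes separate because boundedness and smoothness alone do not give such a bound, as $U(z)=z_1/b_1$ shows.

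### 2.2 Mechanism Design for Public Goods

A mechanism $M$ maps each reported profile $u=(U_1,\dots,U_n)$ to a possibly random allocation. Two profiles are *adjacent* if they differ in one report.

**Definition 1 (Truthfulness).** $M$ is $(\epsilon,\delta)$-truthful if, for every profile $u$, agent $i$, and alternative report $U_i'$,

$$
\mathbb E[U_i(M(u))]\ge(1-\epsilon)\,\mathbb E[U_i(M(U_i',u_{-i}))]-\delta .
$$

**Definition 2 (Approximate core).** A nonempty set $A$ of agents *blocks* $z$ if some $z'\in\mathcal Z$ satisfies $(|A|/n)U_i(z')\ge(1+\alpha)U_i(z)+\beta$ for all $i\in A$, with at least one inequality strict. An allocation that no set blocks is an $(\alpha,\beta)$-core outcome.

We use the following certificate from [14].

**Lemma 3.** *Let $\upsilon\ge0$, and suppose that $U_i(z)+\upsilon>0$ for all $i$. If $\frac1n\sum_i \frac{U_i(z')}{U_i(z)+\upsilon}\le1+\alpha$ for all $z'\in\mathcal Z$, then $z$ is an $(\alpha,(1+\alpha)\upsilon)$-core outcome.*

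*Proof.* If $A$ blocks using $z'$, then the terms with $i\in A$ already sum to more than $n(1+\alpha)$. ∎

**Lemma 4.** *Let $U\in\mathcal U$, $t\ge0$, and $z,z'\in\mathcal Z$. If $z'\ge e^{-t}z$, then $U(z')\ge e^{-t}U(z)$. In particular, $U(z')>0$ whenever $z'>0$.*

*Proof.* Monotonicity and concavity give $U(z')\ge U(e^{-t}z)\ge e^{-t}U(z)$. ∎

## 3 Algorithm

This section defines the mechanism and explains the roles of its two regularizers.

### 3.1 Regularized Maximization of Nash Welfare

Let $H(z)=-\sum_j z_j\log z_j$ and $\Lambda=1+\log m$, so that $0\le H\le\Lambda$ on $\mathcal Z$. For $\lambda,\mu>0$ and $\upsilon\ge0$, define

$$
\Phi_u(z)=\sum_{i=1}^n\log(U_i(z)+\upsilon)+\lambda\sum_{j=1}^m\log z_j+\mu H(z).
$$

This function is strictly concave on $\{z\in\mathcal Z:z>0\}$, and it tends to $-\infty$ when a coordinate tends to zero. It therefore has a unique maximizer $z(u)>0$.

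> **Algorithm 1: Regularized Nash welfare (RNW)**
>
> **Parameters:** $\alpha\in(0,1]$ and $\beta\in[0,1]$.
>
> 1. Set $\lambda=\frac{\alpha n}{4m}$, $\mu=\frac{\alpha n}{4\Lambda}$, $\upsilon=\frac\beta2$, and $\xi=\frac{\alpha}{5n}$.
> 2. Compute $\hat z(u)\in\mathcal Z$ with $\|\log\hat z(u)-\log z(u)\|_2\le\xi$.
>
> **Output:** $\hat z(u)$.

### 3.2 Discussion

The logarithmic term acts like $\lambda$ fictitious supporters of each item. They keep any real agent from changing an item's funding by more than a factor $e^{O(1/\lambda)}$. There are only $\alpha n/4$ of them in total, so they cost little in fairness.

When $m$ is large, these supporters are spread too thinly. The entropy term then limits the total amount of money that one agent can move, and its cost in fairness grows only with $\log m$.

## 4 Analysis

We establish truthfulness, the core guarantee, and the running time, in that order. We then give the private variant. Omitted proofs are in Appendix A.

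### 4.1 Asymptotic Truthfulness

The first lemma bounds the effect of removing one agent.

**Lemma 5.** *Let $z=z(u)$, and let $y$ maximize $\Phi_u$ with agent $i$'s term deleted. Then $\|\log z-\log y\|_2\le1/\lambda$. If $U_i\in\mathcal U_L$, then also*

$$
\|z-y\|_1^2\le\frac2\mu\min\left\{1,\ \frac1\lambda,\ \frac{L}{4\upsilon\mu}\right\}.
$$

Here and below, a positive number divided by zero is $+\infty$.

**Theorem 6.** *On $\mathcal U$, RNW is $\left(\frac{9m}{\alpha n},0\right)$-truthful. On $\mathcal U_L$, it is also $(0,\delta)$-truthful for*

$$
\delta=\frac{13L\sqrt\Lambda}{\alpha n}\sqrt{\min\left\{m,\ \frac{L\Lambda}{\beta},\ \alpha n\right\}} .
$$

*Proof.* Let $u$ and $u'$ differ only in agent $i$'s report. Deleting that report gives the same objective for both profiles. By Lemma 5,

$$
\|\log\hat z(u)-\log\hat z(u')\|_2\le\frac2\lambda+2\xi\le\frac{9m}{\alpha n}. \tag{1}
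$$

The first claim follows from Lemma 4 and $e^{-t}\ge1-t$.

Let $X$ be the minimum in the theorem, and note that $X\ge\alpha$. The minimum in Lemma 5 is at most $4X/(\alpha n)$. Moreover, $\|\hat z(u)-z(u)\|_1\le e^\xi-1\le2\xi$. Hence

$$
\|\hat z(u)-\hat z(u')\|_1\le\frac{2\sqrt{32\Lambda X}}{\alpha n}+4\xi\le\frac{13\sqrt{\Lambda X}}{\alpha n}.
$$

The second claim follows because $U_i$ is $L$-Lipschitz in the $\ell_1$ norm. ∎

### 4.2 Asymptotic Core

**Lemma 7.** *For $z=z(u)$ and every $z'\in\mathcal Z$,*

$$
\sum_i\frac{U_i(z')+\upsilon}{U_i(z)+\upsilon}+\lambda\sum_j\frac{z_j'}{z_j}\le n\left(1+\frac\alpha2\right).
$$

*Proof.* Optimality gives $\nabla\Phi_u(z)^T(z'-z)\le0$. By concavity,

$$
\nabla U_i(z)^T(z'-z)\ge U_i(z')-U_i(z),\qquad \nabla H(z)^T(z'-z)\ge H(z')-H(z)\ge-\Lambda .
$$

Substituting bounds the left-hand side of the lemma by $n+\lambda m+\mu\Lambda=n(1+\alpha/2)$. ∎

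**Theorem 8.** *On $\mathcal U$, RNW always returns an $(\alpha,\beta)$-core outcome.*

*Proof.* Lemmas 4 and 7 give, for every $z'\in\mathcal Z$,

$$
\frac1n\sum_i\frac{U_i(z')}{U_i(\hat z(u))+\upsilon}\le e^\xi\left(1+\frac\alpha2\right)\le1+\alpha. \tag{2}
$$

Apply Lemma 3, noting that $(1+\alpha)\upsilon\le\beta$. ∎

### 4.3 Computational Complexity

We count real-number operations. We charge $O(m)$ for evaluating a utility and its gradient, which is the cost for linear utilities.

**Theorem 9.** *RNW can be implemented deterministically with $O(m^3(m+n)\log(2mn/\alpha))$ operations.*

*Proof.* Apply Lemma 7 to the allocation that spends $b_j$ on item $j$ and nothing elsewhere. This shows that $z(u)\ge\omega b$, where $\omega=\alpha/(6m)$. It therefore suffices to optimize over $\mathcal K=\{z\in\mathcal Z:z\ge\omega b\}$.

In the coordinates $z_j/b_j$, this set contains $[\frac1{2m},\frac1m]^m$ and is contained in $[0,1]^m$. By Lemma 4, the values of $\Phi_u$ on $\mathcal K$ differ by at most $(n+\lambda m)\log(1/\omega)+\mu\Lambda$.

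Consider a concave function with range of length $B$ on a convex body that lies between balls of radii $r$ and $R$. The ellipsoid method maximizes it to accuracy $\zeta$ in $O(m^2\log(BR/(r\zeta)))$ iterations [6, Theorem 2.4]. Thus $O(m^2\log(2mn/\alpha))$ iterations, each of cost $O(m(m+n))$, produce a point $\hat z\in\mathcal K$ with objective error at most $\lambda\xi^2/4$.

Let $t=\log\hat z-\log z(u)$. Optimality of $z(u)$ and concavity of the remaining terms of $\Phi_u$ give

$$
\lambda\sum_j(e^{t_j}-1-t_j)\le\Phi_u(z(u))-\Phi_u(\hat z)\le\lambda\xi^2/4 .
$$

This forces $|t_j|\le1$, and in that range $e^{t_j}-1-t_j\ge t_j^2/3$. Hence $\|t\|_2\le\xi$. ∎

### 4.4 Differential Privacy

PPGA is also differentially private. We can recover this property by adding noise once, in logarithmic coordinates. Recall that $M$ is $(\epsilon,\delta)$-DP if $\mathbb P[M(u)\in O]\le e^\epsilon\,\mathbb P[M(u')\in O]+\delta$ for all adjacent $u,u'$ and all events $O$.

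**Corollary 10.** *Let $\epsilon,\delta,\gamma\in(0,1)$, and suppose that*

$$
\alpha:=\sqrt{\frac{18m}{n\epsilon}}\,\bigl(\log(2/\delta)\log(2m/\gamma)\bigr)^{1/4}\le1 .
$$

*There is a polynomial-time $(\epsilon,\delta)$-DP mechanism on $\mathcal U$ that returns an $(O(\alpha),0)$-core outcome with probability at least $1-\gamma$.*

*Proof.* Run RNW with parameters $(\alpha,0)$. Draw $q\sim\mathcal N(0,\sigma^2I_m)$, where

$$
\sigma=\frac{9m}{\alpha n}\cdot\frac{\sqrt{2\log(2/\delta)}}\epsilon=\frac{\alpha}{\sqrt{2\log(2m/\gamma)}} .
$$

Set $\tilde z_j=\hat z_je^{q_j-\alpha}$. Return $\tilde z$ if it is feasible, and return $0$ otherwise.

Gaussian noise with standard deviation $\Delta\sqrt{2\log(2/\delta)}/\epsilon$ makes a function of $\ell_2$ sensitivity $\Delta$ $(\epsilon,\delta)$-DP [11, Theorem A.1]. By (1), the vector $\log\hat z+q$ is therefore private, and the output is a function of this vector.

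With probability at least $1-\gamma$, we have $\|q\|_\infty\le\alpha$. Then $e^{-2\alpha}\hat z\le\tilde z\le\hat z$, so $\tilde z$ is feasible. The core guarantee follows from (2) and Lemmas 3 and 4. ∎

## 5 Lower Bounds

Throughout this section, $\tau=\alpha+\beta$. The mechanism $M$ is $(\epsilon,\delta)$-truthful and, on every profile, returns an $(\alpha,\beta)$-core outcome with probability at least $1-\gamma$. We do not optimize constants or powers of logarithms.

All our instances have linear utilities. The bounds persist if utilities must be strictly increasing, as in [14]. Indeed, replacing every report $U$ by $(1-\zeta)U+\zeta\|z\|_1$ adds only $O(\zeta)$ to $\delta$ and $\beta$, and $\zeta>0$ can be arbitrarily small.

### 5.1 Pivotal Minorities and Random Misreports

Our first tool lets a minority of about $\tau n$ agents determine how the entire budget is used.

Start with an *inner instance* that has $n'\le n$ agents with linear utilities $V_i$. A *plan* is a probability vector over the inner items that respects their caps. For an integer $g\ge1$, define the *$g$-fold embedding* as follows.

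- There are $g$ copies of each inner item, each with the original cap. Any further items needed to reach $m$ are valued by nobody.
- Write $z^{(l)}$ for the part of an allocation $z$ in copy $l$, and let $x=\sum_l z^{(l)}$. Inner agent $i$ has utility $V_i(x)$.
- The other $n-n'$ agents form $g$ blocs whose sizes differ by at most one. Each member of bloc $l$ has utility $\|z^{(l)}\|_1$.

**Lemma 11.** *Suppose that $n\ge g^2$ and $n'\ge g^2\tau n$. Let $z$ be an $(\alpha,\beta)$-core outcome of the embedding. For every nonempty set $A$ of inner agents and every plan $x'$, some $i\in A$ satisfies*

$$
\left(\frac{|A|}{n'}-\frac3g\right)V_i(x')\le(1+\alpha)V_i(x)+\beta .
$$

Our second tool adapts the fingerprinting argument from differential privacy [8, 9] to incentives. Fix $d$ disjoint groups of $r$ agents each. For $h\in\{0,1\}^d$, let $u(h)$ be a profile in which group $j$ reports $V_j$ if $h_j=0$ and reports $W_j$ if $h_j=1$. All other reports are independent of $h$.

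Draw $p$ uniformly from $[0,1]$. Given $p$, draw the $h_j$ independently with mean $p$. Finally, draw $z\sim M(u(h))$.

**Lemma 12.** *Suppose that $V_j=f+f_j$ for all $j$, where $f:\mathcal Z\to[0,1]$ does not depend on $j$. Then*

$$
\mathbb E\Bigl[\sum_{j=1}^d(h_j-p)f_j(z)\Bigr]\le\frac{dr(\epsilon+\delta)+1}{4}.
$$

Both constructions below use the core to force this correlation to be large.

### 5.2 The Number of Items

**Theorem 13.** *There is an absolute constant $c_0>0$ such that the following hold whenever $m,n\ge1/c_0$, $\tau\le c_0$, and $\gamma\le1/100$.*

*(a) For suitable caps depending only on $m$ and $n$, every mechanism on $\mathcal U$ has $\epsilon+\delta\ge c_0\min\{1,\frac{m}{\tau n}\}$.*

*(b) In the uncapped instance, every mechanism on $\mathcal U_1$ has $\epsilon+\delta\ge c_0\min\{1,\frac{\log m}{\tau n}\}$.*

*Proof.* **The instance.** Let $K=100$ and $g=K^2$. Let $d\le n/2$ be the largest multiple of $K$ such that $g(d+1)\le m$ in case (a), or $g2^d\le m$ in case (b). Set

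$$
\sigma=d/K,\qquad r=1+\lfloor g^2\tau n/d\rfloor,\qquad n'=dr .
$$

For small enough $c_0$, we have $d\ge6K^5$, $\tau\le1/(2g^2)$, and $g^2\tau n\le n'\le n$.

The inner instance has an item $0$ with cap 1, and we write $y_0=x_0$. The remaining items depend on the case.

- In case (a), there are items $1,\dots,d$ with caps $1/\sigma$. Put $y_j=x_j$.
- In case (b), there is an item with cap 1 for each $S\subseteq[d]$ of size $\sigma$. Put $y_j=\sigma^{-1}\sum_{S\ni j}x_S$.

In both cases, every allocation of the $g$-fold embedding satisfies $\sum_{j=0}^dy_j\le1$ and $\sigma y_j\le g$ for $j\ge1$. Also, for every $S\subseteq[d]$ of size $\sigma$, some plan has $y_j=1/\sigma$ for all $j\in S$.

The inner agents form $d$ groups of size $r$, with

$$
W_j=\frac{\sigma y_j}{g},\qquad V_j=\Bigl(1-\frac1g\Bigr)y_0+\frac{W_j}{g}.
$$

These utilities lie in $\mathcal U$ in case (a) and in $\mathcal U_1$ in case (b).

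**Consequences of the core.** Fix $h$, and let $J=\{j:h_j=1\}$ and $\rho=|J|/d$. Consider an $(\alpha,\beta)$-core outcome for $u(h)$.

If $\rho<1$, apply Lemma 11 to the groups outside $J$ and the plan that funds only item 0. This gives

$$
(1-\rho-3/g)(1-1/g)\le y_0+1/g+\tau .
$$

Hence $y_0\ge1-\rho-6/g$, which is also true when $\rho=1$. It follows that $\sum_{j\ge1}y_j\le\rho+1/K$.

Next, apply Lemma 11 to any $\sigma$ groups in $J$ and the corresponding plan. One of these groups satisfies $(1/K-3/g)/g\le\sigma y_j/g+\tau$, and so $y_j\ge(1-4/K)/d$. This bound therefore fails for fewer than $\sigma$ members of $J$, which gives $\sum_{j\in J}y_j\ge\rho-5/K$. Together, the two estimates yield

$$
\sum_{j=1}^d(h_j-p)y_j\ge(1-p)\rho-6/K .
$$

**Conclusion.** The left-hand side is at least $-1$ for every allocation, and $\mathbb E[(1-p)\rho]=1/6$. Its expectation is therefore at least $1/6-6/K-2\gamma\ge1/12$.

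Apply Lemma 12 with $f=(1-1/g)y_0$ and $f_j=dy_j/K^5$. We obtain

$$
r(\epsilon+\delta)\ge\frac1{3K^5}-\frac1d\ge\frac1{6K^5}.
$$

Thus $\epsilon+\delta=\Omega(\min\{1,d/(\tau n)\})$. Finally, $d=\Omega(\min\{m,n\})$ in case (a), and $d=\Omega(\min\{\log m,n\})$ in case (b). ∎

### 5.3 Bounded Marginal Utilities

We now show that all three terms in the second bound of Theorem 6 are needed. The key observation is that a core outcome can be forced to solve a linear system approximately.

Let $C$ be a nonnegative matrix whose columns sum to one. Its rows are agent *types*, and its columns are *shared items*. Each type also has a slightly less efficient *fallback item* of its own. For $x=(x^{\rm sh},x^{\rm fb})$, the vector of type utilities is

$$
v(x)=Cx^{\rm sh}+(1-\eta)x^{\rm fb}, \tag{3}
$$

where $0<\eta\le1/4$. In the next lemma, $w_t$ represents the population share of type $t$, and $w(S)=\sum_{t\in S}w_t$.

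**Lemma 14.** *Let $w=Cx^*>0$ for a probability vector $x^*$. Let $x\ge0$ satisfy $\|x\|_1\le1$, and let $\bar v\ge v(x)$ satisfy $\|\bar v-v(x)\|_1\le\eta^3$. Suppose that for every nonempty set $S$ of types and every probability vector $x'$ over all items, some $t\in S$ has*

$$
(w(S)-\eta^3)\,v_t(x')\le\bar v_t . \tag{4}
$$

*Then $\|Cx^{\rm sh}-w\|_1\le14\eta$.*

We apply this lemma to a sparse system that computes a Hadamard transform. The transform spreads a change in one input over $d$ outputs and multiplies its $\ell_1$ norm by $\sqrt d$.

**Theorem 15.** *Let $m$ and $n$ exceed a sufficiently large absolute constant. Suppose that $1/n\le\tau\le(\log n)^{-27}$ and $\gamma\le(\log n)^{-4}$. In the uncapped instance, every mechanism on $\mathcal U_1$ has*

$$
\epsilon+\delta=\Omega\left(\frac{\sqrt{\min\{m,\ 1/\beta,\ \tau n\}}}{\tau n\log^{45}n}\right).
$$

*Proof.* Let $m_*=\min\{m,1/\beta,\tau n\}$. If $m_*=O(\log^{14}n)$, then the claim follows from Theorem 13(b). Otherwise, let $d=4^k$ be the largest power of four with $d\le m_*/\log^{14}n$. We may assume that $k$ exceeds any fixed constant, and we have $k\le\log n$. Set

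$$
N=(k+1)d,\quad \eta=k^{-4},\quad g=3k^{12},\quad \kappa=\eta^3/4,\quad r=1+\lfloor g^2\tau n/d\rfloor,\quad n'=8kNr .
$$

For large $k$, these choices satisfy $n\ge g^2$, $\alpha\le\kappa$, and

$$
dr\le10k^{24}\tau n,\qquad g^2\tau n\le n'\le n,\qquad g(4N+1)\le m,\qquad (2N+1)\beta\le\kappa. \tag{5}
$$

**Step 1: The linear system.** Let $B$ be the $4\times4$ matrix with $-1/2$ on the diagonal and $1/2$ elsewhere. It is symmetric and orthogonal, and $B\mathbf 1=\mathbf 1$. For $1\le l\le k$, define

$$
B_l=I_{4^{l-1}}\otimes B\otimes I_{4^{k-l}},\qquad Q_l=B_l\cdots B_1,
$$

and let $Q_0=I$. Each $Q_l$ is orthogonal and fixes $\mathbf 1$. The matrix $Q=Q_k=B^{\otimes k}$ is symmetric, with entries $\pm1/\sqrt d$.

Write $y\in\mathbb R^N$ in blocks $y^0,\dots,y^k\in\mathbb R^d$. Define the $N\times N$ matrix $D$ by

$$
(Dy)^0=y^0,\qquad (Dy)^l=y^l-B_ly^{l-1}\quad(1\le l\le k).
$$

Its absolute row sums are 1 in block 0 and 3 in the other blocks. Its absolute column sums are at most 3. The vector $y(h)=(Q_0h,\dots,Q_kh)$ solves $Dy=(h,0,\dots,0)$. By orthogonality and telescoping, all $a\in\mathbb R^d$ and $y\in\mathbb R^N$ satisfy

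$$
\langle Qa,y^k\rangle=\sum_{l=0}^k\langle Q_la,(Dy)^l\rangle. \tag{6}
$$

**Step 2: The instance.** Create two shared items $(e,+)$ and $(e,-)$ for every coordinate $e\in[N]$. Write $x^{\rm sh}=(x_+,x_-)$. The matrix $C$ has the following $2N+1$ rows.

- For each coordinate $e$, a *pair type* has the linear form $\frac14(x_{e,+}+x_{e,-})$.
- For each row $t$ of $D$, an *equation type* has the form $\frac14\sum_{e:D_{te}\ne0}|D_{te}|\,x_{e,\operatorname{sign}(D_{te})}$.
- A *residual type*, indexed by $0$, has the form $\|x^{\rm sh}\|_1$ minus the sum of all the other forms.

The residual coefficients lie in $[0,3/4]$, so $C$ is nonnegative and its columns sum to one. Add the fallback items, and define $v$ by (3).

There are $2kr$ fixed agents of each pair type. There are $kr$ fixed agents of each equation type in block 0, and $3kr$ of each other equation type.

There are also $d$ groups of $r$ agents. When $h_j=1$, group $j$ reports the utility $W_j$ of the $j$th equation type in block 0, and counts toward that type. When $h_j=0$, it counts toward the residual type and reports $V_j=f+f_j$, where

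$$
f(x)=v_0(x)+\frac\kappa2\|x^{\rm sh}\|_1,\qquad f_j(x)=\frac{\kappa\sqrt d}{2}\,(Qx_+^k)_j .
$$

The coefficients of $f$ and $V_j$ lie in $[0,1]$, and $v_0\le V_j\le v_0+\kappa$. The remaining inner agents have utility $v_0$. There are at least $3kNr-dr>0$ of them. We use the $g$-fold embedding of this instance, which fits by (5).

Let $w>0$ be the vector of type shares among the $n'$ inner agents. Define

$$
x^*_{e,\pm}=\frac{k\pm y(h)_e}{2kN}.
$$

The entry of $Cx^*$ for a pair type is $1/(4N)$. The entry for equation type $t$ is

$$
\frac{k\sum_e|D_{te}|+(Dy(h))_t}{8kN}.
$$

These values equal the corresponding population shares. The entries of $x^*$ sum to one, so the residual entries agree as well. Thus $Cx^*=w$.

**Step 3: Core outcomes solve the system.** Let $a=h-p\mathbf 1$, and let $\mathcal E$ be the event that $\|Q_la\|_\infty\le k-1$ for all $l$. The rows of $Q_l$ are unit vectors, so Hoeffding's inequality gives

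$$
\mathbb P[\mathcal E^c]\le2N\exp(-2(k-1)^2)\le d^{-2}.
$$

Since $Q_lh=p\mathbf 1+Q_la$, the vector $x^*$ is a probability vector on $\mathcal E$.

Suppose that $\mathcal E$ holds and that $z$ is an $(\alpha,\beta)$-core outcome. Put

$$
\bar v_t=(1+\alpha)\bigl(v_t(x)+\kappa\mathbf 1[t=0]\bigr)+\beta .
$$

Then $\|\bar v-v(x)\|_1\le\alpha+2\kappa+(2N+1)\beta\le\eta^3$. Since $3/g=\eta^3$, applying Lemma 11 to all inner agents with types in $S$ gives (4). By Lemma 14, the vector $\Delta=x^{\rm sh}-x^*$ satisfies $\|C\Delta\|_1\le14\eta$.

The definition of $C$ gives

$$
(D\Delta_+)_t=4(C\Delta)_{\text{equation }t}-4\sum_{e:D_{te}<0}|D_{te}|\,(C\Delta)_{\text{pair }e}.
$$

Hence $\|D\Delta_+\|_1\le12\|C\Delta\|_1\le168\eta$. By (6), $|\langle Qa,\Delta_+^k\rangle|\le168k\eta$.

**Step 4: The correlation.** If $\mathcal E$ holds but the core guarantee fails, then $|\langle Qa,\Delta_+^k\rangle|\le k\|\Delta\|_1\le2k$. If $\mathcal E$ fails, the same quantity is at most $2\sqrt d$, because $\|Qa\|_2\le\sqrt d$ and both $x_+^k$ and $(x_+^*)^k$ have Euclidean norm at most one. Therefore

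$$
\mathbb E|\langle Qa,\Delta_+^k\rangle|\le168k\eta+2k\gamma+2d^{-3/2}=O(k^{-3}).
$$

On the other hand,

$$
\mathbb E\langle Qa,(x_+^*)^k\rangle=\frac{\mathbb E[k\langle a,\mathbf 1\rangle+\langle a,h\rangle]}{2kN}=\frac{d/6}{2kN}=\frac1{12k(k+1)}.
$$

So $\mathbb E\langle Qa,x_+^k\rangle\ge1/(13k^2)$ for large $k$. Since $Q$ is symmetric, Lemma 12 yields

$$
\frac{dr(\epsilon+\delta)+1}{4}\ge\frac{\kappa\sqrt d}{2}\,\mathbb E\langle Qa,x_+^k\rangle\ge\frac{\sqrt d}{104k^{14}}.
$$

The right-hand side exceeds one for large $k$. By (5), $\epsilon+\delta=\Omega(\sqrt d/(k^{38}\tau n))$. The theorem follows from $d\ge m_*/(4\log^{14}n)$. ∎

This matches Theorem 6 up to logarithmic factors, however $\tau$ is split between $\alpha$ and $\beta$. Indeed, utilities are at most one, so RNW with parameters $(\alpha+\beta/2,\beta/2)$ returns an $(\alpha,\beta)$-core outcome.

### 5.4 Optimal Rates

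Call $\vartheta$ *achievable* for a class of utilities if, for every choice of caps, some $(\vartheta,\vartheta)$-truthful mechanism returns a $(\vartheta,\vartheta)$-core outcome with probability at least $1-2/n$. Let $\vartheta^*$ be the infimum of the achievable values.

**Corollary 16.** *Let $m$ and $n$ exceed a sufficiently large absolute constant.*

*(a) On $\mathcal U$, we have $\vartheta^*=\Theta(\min\{1,\sqrt{m/n}\})$. In particular, $\vartheta^*\to0$ if and only if $m=o(n)$.*

*(b) On $\mathcal U_1$, we have $\vartheta^*=\tilde\Theta(\min\{m^{1/4}n^{-1/2},n^{-2/5}\})$. Moreover, $\vartheta^*\to0$ if and only if $\log m=o(n)$.*

*Proof.* The value $\vartheta=1$ is trivially achievable, so we use the parameters below only when they are at most one.

For (a), run RNW with $\alpha=3\sqrt{m/n}$ and $\beta=0$. The lower bound is Theorem 13(a) with $\tau=2\vartheta$.

For the upper bounds in (b), run RNW with

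$$
\alpha=\beta=\min\{(m\Lambda)^{1/4}n^{-1/2},\ (\Lambda/n)^{2/5}\}.
$$

Theorem 6 gives $\delta\le13\alpha$, and this tends to zero when $\log m=o(n)$.

Conversely, Theorem 13(b) gives $\vartheta^*=\Omega(\min\{1,\sqrt{(\log m)/n}\})$, which proves that $\log m=o(n)$ is necessary. It also shows that every achievable $\vartheta$ satisfies $\vartheta n=\Omega(1/\vartheta)$. If an achievable $\vartheta$ is at most $n^{-2/5}$, then Theorem 15 applies and gives

$$
\vartheta^2n\log^{45}n=\Omega\bigl(\min\{\sqrt m,\ \vartheta^{-1/2}\}\bigr).
$$

Solving for $\vartheta$ completes the proof. ∎

## 6 Related Works

**Fair and truthful allocation of public goods.** The closest work is that of Kananian, Sujanani, and Zahedi [14], whose model and core certificate we use. It builds on Fain, Goel, and Munagala [12]. The latter authors observed that two agents can control an exact core outcome when everyone else is indifferent. Our embedding develops this observation: splitting the indifferent majority into blocs makes the minority's claims binding even in the approximate core.

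**Approximate strategyproofness.** Brandl et al. [5] proved that exact strategyproofness is incompatible with efficiency and minimal fairness. Aziz, Lederer, and Vollen [2] showed that a manipulator can at most double her utility under the NW rule, and that this factor is optimal within several classes of fair or efficient rules. Theorems 6 and 8 reduce the factor to $1+O(m/(\alpha n))$ when $m\le\alpha n$, at the price of a factor $1+\alpha$ in the core. Birrell and Pass [3] studied approximate strategyproofness for ordinal voting rules.

**Regularization and stability.** The use of regularization to obtain stability is classical [4], and so is perturbing a stable optimizer to obtain privacy [10]. Logarithmic barriers are used to stabilize online portfolio selection [1, 15]. Bubeck, Cohen, and Li [7] combined such a barrier with entropy for bandit problems. Zeng et al. [16] considered regularized proportional fairness for private goods. Our upper bounds apply these known regularizers to incentives and the core for public goods.

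**Fingerprinting.** Lemma 12 follows the correlation arguments used for lower bounds in differential privacy [8, 9]. Privacy lower bounds do not directly apply here, because a truthful mechanism need not be private. Our constructions must therefore force the outcome to move in a direction that benefits the agents who changed their reports.

## 7 Conclusion

Regularized Nash welfare attains the optimal trade-off between truthfulness and the core. The bounds match up to constants for bounded concave utilities, and up to logarithmic factors for bounded marginal utilities. In both classes, we identified exactly how fast the number of items may grow while all errors vanish. We have not determined the logarithmic factors in the second class, or the optimal core error when differential privacy is also required.

## A Omitted Proofs

### A.1 Proof of Lemma 5

Let $\Psi$ be the objective without agent $i$'s term. Define

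$$
\pi=\frac{\nabla U_i(z)}{U_i(z)+\upsilon},\qquad \Gamma=\pi^T(z-y),\qquad t=\log z-\log y,\qquad \chi=\sum_j\frac{(z_j-y_j)^2}{\max\{z_j,y_j\}}.
$$

The optimality conditions are $\nabla\Psi(y)^T(z-y)\le0$ and $(\nabla\Psi(z)+\pi)^T(y-z)\le0$. Adding them gives

$$
(\nabla\Psi(y)-\nabla\Psi(z))^T(z-y)\le\Gamma .
$$

Each concave summand of $\Psi$ contributes a nonnegative amount to the left-hand side. The two regularizers contribute

$$
\lambda\sum_j(e^{t_j}+e^{-t_j}-2)\ge\lambda\|t\|_2^2\qquad\text{and}\qquad\mu\sum_jt_j(z_j-y_j)\ge\mu\chi .
$$

Therefore

$$
\lambda\|t\|_2^2+\mu\chi\le\Gamma. \tag{7}
$$

Monotonicity gives $\pi\ge0$. Concavity and $U_i(0)=0$ give $\pi^Tz\le U_i(z)/(U_i(z)+\upsilon)\le1$. Hence

$$
\Gamma=\sum_j\pi_jz_j(1-e^{-t_j})\le\min\{1,\|t\|_2\}.
$$

Together with (7), this proves $\|t\|_2\le1/\lambda$ and $\Gamma\le\min\{1,1/\lambda\}$.

Now suppose that $U_i\in\mathcal U_L$ and $\upsilon>0$. Then

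$$
\sum_j\pi_j^2z_j\le\frac{L\,U_i(z)}{(U_i(z)+\upsilon)^2}\le\frac L{4\upsilon}.
$$

The Cauchy–Schwarz inequality and (7) give

$$
\Gamma\le\sum_{j:z_j>y_j}\pi_j(z_j-y_j)\le\sqrt{\frac{L\chi}{4\upsilon}}\le\sqrt{\frac{L\Gamma}{4\upsilon\mu}},
$$

so $\Gamma\le L/(4\upsilon\mu)$.

Finally, for any $\upsilon\ge0$, Cauchy–Schwarz gives $\|z-y\|_1^2\le\chi\sum_j\max\{z_j,y_j\}\le2\Gamma/\mu$. ∎

### A.2 Proof of Lemma 11

Let $F=n'/n$ and $\phi=|A|/n'$. We may assume that $\phi>3/g$. Let $\pi_l$ be the fraction of all agents who belong to bloc $l$, and put $P_l=(1+\alpha)\|z^{(l)}\|_1+\beta$. Since $g\tau\le F/g$,

$$
\sum_{l=1}^g(P_l-\pi_l)\le F+\alpha+g\beta\le F(1+1/g).
$$

Let $t=\lfloor g\phi/(1+1/g)\rfloor$, so that $1<g\phi-2\le t\le g\phi$. Let $I$ consist of the $t$ blocs with the smallest values of $P_l-\pi_l$. Then

$$
\sum_{l\in I}(P_l-\pi_l)\le\frac tg\,F(1+1/g)\le\phi F .
$$

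The coalition formed by $A$ and the blocs in $I$ thus has population share

$$
\psi=\phi F+\sum_{l\in I}\pi_l\ge\sum_{l\in I}P_l .
$$

Choose weights $\omega_l\ge P_l/\psi$ for $l\in I$ that sum to one, and allocate $\omega_lx'$ in copy $l$. This allocation is feasible. It satisfies the weak blocking inequality for every member of the chosen blocs, and it gives inner agent $i$ utility $V_i(x')$.

The coalition does not block, so some $i\in A$ has $\psi V_i(x')\le(1+\alpha)V_i(x)+\beta$. Finally, $\pi_l\ge(1-F)/g-1/n$ and $\phi\ge t/g$ imply

$$
\psi\ge\phi F+\frac tg(1-F)-\frac gn\ge\frac tg-\frac1g\ge\phi-\frac3g .
$$

This proves the lemma. ∎

### A.3 Proof of Lemma 12

Fix $h_{-j}$, and change the reports of group $j$ from $V_j$ to $W_j$ one agent at a time. By truthfulness and $V_j\le1$, each change increases the expectation of $V_j(z)$ by at most $\epsilon+\delta$. Hence

$$
\mathbb E[(h_j-p)V_j(z)\mid p,h_{-j}]\le p(1-p)\,r(\epsilon+\delta)\le\frac{r(\epsilon+\delta)}4 . \tag{8}
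$$

Let $G(p)=\mathbb E[f(z)\mid p]$. This is a polynomial with values in $[0,1]$ for $p\in[0,1]$. Differentiating the product distribution of $h$ gives

$$
\mathbb E\Bigl[f(z)\sum_j(h_j-p)\Bigm| p\Bigr]=p(1-p)G'(p).
$$

Integrating by parts,

$$
\mathbb E\Bigl[f(z)\sum_j(h_j-p)\Bigr]=\int_0^1(2p-1)G(p)\,dp\ge-\frac14 . \tag{9}
$$

Sum (8) over $j$, take expectations, and subtract (9). ∎

### A.4 Proof of Lemma 14

We first show that few agents fall far below their proportional share. Let $S=\{t:\bar v_t<(1-2\eta)w_t\}$, and suppose that $w(S)>\eta^2$. Let $x'$ spend $w_t/w(S)$ on the fallback item of each $t\in S$. Every $t\in S$ then has

$$
(w(S)-\eta^3)v_t(x')\ge(1-\eta)^2w_t>\bar v_t,
$$

which contradicts (4). Thus $w(S)\le\eta^2$.

We next show that almost all of the budget goes to shared items. Write $(\cdot)_+$ for the positive part, and define

$$
\nu=1-\|x^{\rm sh}\|_1,\qquad q_t=(\bar v_t-(1-2\eta)w_t)_+ .
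$$

Since $\sum_tv_t(x)\le1-\eta\nu$, we have

$$
\|q\|_1\le\sum_t\bar v_t-(1-2\eta)+w(S)\le2\eta-\eta\nu+\eta^2+\eta^3. \tag{10}
$$

Let $x''$ have shared part $(1-2\eta)x^*$ and fallback part $q/(1-\eta)$. Then $v_t(x'')=\max\{\bar v_t,(1-2\eta)w_t\}>0$ for every $t$. Applying (4) to the set of all types and the vector $x''/\|x''\|_1$ gives $\|x''\|_1\ge1-\eta^3$. Therefore

$$
\|q\|_1\ge(1-\eta)(2\eta-\eta^3)\ge2\eta-2\eta^2-\eta^3. \tag{11}
$$

Comparing (10) and (11) yields $\nu\le3\eta+2\eta^2\le4\eta$.

Finally,

$$
\sum_t\bigl(w_t-(Cx^{\rm sh})_t\bigr)_+\le\sum_t(w_t-\bar v_t)_++\|\bar v-Cx^{\rm sh}\|_1\le(2\eta+\eta^2)+(\eta^3+\nu)\le7\eta .
$$

Since $\|Cx^{\rm sh}\|_1\le1=\|w\|_1$, the negative parts sum to no more than the positive parts. Hence $\|Cx^{\rm sh}-w\|_1\le14\eta$. ∎
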